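# Frontier Estimation with More Inputs than Firms: A Sharp Threshold under Unknown Strongly Log-Concave Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many inputs a nonparametric deterministic frontier model can accommodate. The frontier is nondecreasing with bounded returns to scale, and nearly efficient firms occur with conditional probability bounded below. The log-inputs are increasing Lipschitz transforms of normalized linear forms in a strongly log-concave vector, whose law and dimension are unknown. With $n$ firms and $p$ inputs, uniformly consistent estimation in mean absolute log error is possible if and only if $\log\log p=o(\log n)$. No sparsity, additivity or independence is assumed, and the estimator solves a linear program. The rates are slow, and the exponents in our upper and lower bounds differ. The main tool is a dimension-free polynomial approximation theorem for all strongly log-concave laws.

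## 1. Introduction

Since Farrell (1957), the efficiency of a producer has been measured by comparing its output with the largest output its inputs could have yielded. Production theory puts no limit on how finely those inputs are classified. Yet applied studies that use nonparametric methods seldom retain more than a handful.

Let $\rho(x)$ be the largest output attainable from $x\in(0,\infty)^p$. As in Martins-Filho and Yao (2007) and Martins-Filho, Torrent and Ziegelmann (2013), the data are independent copies of $(X,Y)$ with

$$Y_i=\rho(X_i)R_i,\qquad i=1,\dots,n, \tag{1}$$

where $R_i\in(0,1]$ is unobserved efficiency. An estimate of $\rho$ yields efficiency scores, and hence rankings.

The standard estimators deteriorate quickly with $p$. Free disposal hull (FDH) converges at rate $n^{-1/(p+1)}$ (Park et al. (2000)), and data envelopment analysis (DEA) at rate $n^{-2/(p+2)}$ (Kneip et al. (2008)). Kernel methods share the difficulty. Martins-Filho et al. (2013) rank banks using one input and suggest principal components when there are more. Dimension reduction (Wilson (2018)) and sparse nonparametric regression (Yang and Tokdar (2015)) help when a low-dimensional structure is present, but the axioms of production do not postulate one.

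Those axioms do restrict the frontier in another way. Output elasticities are nonnegative, and their sum, the scale elasticity, is bounded however many inputs there are. We show that this suffices for estimation over a nonparametric class of dependent input distributions, namely those generated by a strongly log-concave vector. First, one estimator reaches any fixed accuracy from a number of firms that is a power of $\log p$, without knowing the input distribution. Second, no estimator is uniformly consistent unless $\log\log p=o(\log n)$, so the threshold is exact. Third, the curvature in the input assumption matters: if the log-inputs are merely log-concave, consistency requires $n/p\to\infty$.

The closest earlier work lies outside efficiency analysis. Friedgut (1998) showed that Boolean functions of small total influence nearly depend on few coordinates. Kelman et al. (2020) sharpened the accompanying spectral bound, and Biau (2026) studies monotone regression on the discrete cube under an influence budget. Austin (2016) proved an analogue of Friedgut's theorem for functions that are Lipschitz in the maximum norm under product measures, and asked about non-product measures. Nadimpalli (2026) gives related approximations for norms of Gaussian vectors.

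Bizeul and Klartag (2025) study regression of Euclidean Lipschitz functions under log-concave designs, where fixed accuracy costs a power of $p$ observations. They assume a polynomial approximation rate, which they verify for Gaussian and certain product laws. We prove the Gaussian rate for every strongly log-concave law, and then use returns to scale to replace $p$ by $\log p$.

The paper has four further sections. Section 2 gives the assumptions and the estimator. Section 3 states the main results. Section 4 examines envelopment estimators and the role of the input assumption, and Section 5 concludes. All proofs are in the Appendix.

## 2. Statistical Model and Estimation Procedure

A random vector $S$ in $\mathbb R^d$ is *strongly log-concave* if it has a density $e^{-\Phi}$ such that $\Phi(s)-|s|^2/2$ is convex. The value $\Phi=+\infty$ is allowed. The constants $\tau,\kappa,\alpha>0$ and $c_0\in(0,1]$ below do not depend on $n$ or $p$.

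**Assumption A1.** 1. $Z=(v_1'S,\dots,v_p'S)$, where $S$ is strongly log-concave in some $\mathbb R^d$ and $|v_j|\le1$. 2. The logarithm of the $j$th input is $\psi_j(Z_j)$, where $\psi_j:\mathbb R\to\mathbb R$ is strictly increasing and $\tau$-Lipschitz.

**Assumption A2.** 1. $\rho$ is positive and nondecreasing in each input. 2. $\rho(\lambda x)\le\lambda^\kappa\rho(x)$ for all $x$ and all $\lambda\ge1$. 3. $|E\log\rho(X)|\le1$.

**Assumption A3.** $P(R\ge e^{-u}\mid X)\ge c_0u^\alpha$ for $0<u\le1$.

None of $d,\Phi,v_j,\psi_j$ is known. We take $ES=0$, since a shift can be absorbed in $\psi_j$.

A1 covers lognormal inputs with bounded log-variances and any correlation matrix. It also covers any Gaussian copula with uniform marginals on a fixed interval $[a,b]\subset(0,\infty)$. More importantly, it allows selection. Suppose potential entrants have lognormal inputs and survive with a probability that is any log-concave function of their log-inputs. Then the survivors satisfy A1, however rare survival is. Examples include any number of budget constraints, capacity limits and bounds on input ratios.

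A2.2 holds with $\kappa=1$ for every positive concave frontier, and A2.3 fixes the unit of output. Since $x\le\lambda\tilde x$ for $\lambda=\exp\max_j|\log x_j-\log\tilde x_j|$, A2 implies

$$|\log\rho(x)-\log\rho(\tilde x)|\le\kappa\max_j|\log x_j-\log\tilde x_j|. \tag{2}$$

A3 anchors the frontier and otherwise permits any dependence between $R$ and $X$. If only relative efficiency is of interest, it can be replaced by two of the conditions in Martins-Filho et al. (2013).

**Assumption A4.** 1. $E(R\mid X)=\mu_R$. 2. $\rho\le\bar\rho$ for a constant $\bar\rho$.

To describe the estimator, let $n\ge16$ and put

$$\ell=\log\max(n,p),\qquad \delta_n=\frac{\log\ell}{\log n},\qquad k_n=\left\lfloor\frac{\delta_n^{-1/2}}{\log(1/\delta_n)}\right\rfloor .$$

We use $k_n$ only when $\delta_n$ is small. A *cell* is a set $\{x:x_{j_1}>a_1,\dots,x_{j_{k_n}}>a_{k_n}\}$ with all $a_l\ge0$. Let $\mathcal G_n$ consist of the finite sums $\sum_Qc_Q1_Q$ over cells with $\sum_Q|c_Q|\le n^{1/8}$. For a weight $A>1$, define

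$$\hat g\in\operatorname*{argmin}_{g\in\mathcal G_n}\sum_{i=1}^n\big\{g(X_i)+A(\log Y_i-g(X_i))_+\big\},\qquad \hat\rho=\exp(\hat g). \tag{3}$$

Cells have finitely many traces on the sample, so (3) is a finite linear program. It is a quantile regression at level $1-1/A$, in the tradition of Aigner and Chu (1968) and Aragon et al. (2005). The class $\mathcal G_n$ resembles that of Benkeser and van der Laan (2016). The exponential form keeps $\hat\rho$ positive.

Under A4 we estimate $m=\mu_R\rho$, which determines all ratios $R_i/R_l$, by a minimizer $\hat m$ of $\sum_i(Y_i-g(X_i))^2$ over $\mathcal G_n$.

## 3. Asymptotic Characterization of the Estimator

We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm. For a polynomial $P$, $|P|_1$ is the sum of the absolute values of its coefficients.

The difficulty is to show that $\mathcal G_n$ approximates every admissible log-frontier under every admissible input law. For Gaussian laws one could use Hermite expansions, which diagonalize smoothing and are compatible with differentiation. No such basis is available under A1. Our first result recovers the smoothing property.

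**Lemma 3.1.** *Let $S$ be strongly log-concave in $\mathbb R^d$, let $\xi$ be an independent standard normal vector, and put $S_t=S+\sqrt t\,\xi$. Let $k\ge1$ be an integer.*

*a) If $r(S)\in L^2$ is orthogonal to all polynomials in $S$ of degree less than $k$, then for every $t>0$,*
$$\|E(r(S)\mid S_t)\|^2\le(1+t)^{-k}\|r(S)\|^2 .$$

*b) For every Lipschitz $F$,*
$$\min_{\deg P<k}\|F(S)-P(S)\|^2\le\frac8k\,\|\nabla F(S)\|^2 .$$

Part a) is an equality when $S$ is standard normal and $r$ is a Hermite polynomial of degree $k$. Part b) supplies the Gaussian approximation rate for all strongly log-concave laws. Used alone, it would require of order $p^{k-1}$ coefficients. The next theorem shows that the maximum norm in (2) permits far fewer.

**Theorem 3.2.** *Let $Z$ be centered and satisfy A1.1, and let $f:\mathbb R^p\to\mathbb R$ be 1-Lipschitz in the maximum norm. For every integer $k\ge2$ and every $\ell\ge\max(3,\log p)$, there is a polynomial $P$ of degree less than $k$ with*
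$$\|f(Z)-Ef(Z)-P(Z)\|\le\frac{18}{\sqrt k},\qquad |P|_1\le\ell^{\,Ck^2\log k},$$
*where $C$ is an absolute constant.*

We can now bound the risk. Here $X$ is a new input vector, and expectations also average over the sample.

**Theorem 3.3.** *There are $\delta_0,C>0$, depending only on the constants in the assumptions, such that the following hold whenever $\delta_n\le\delta_0$.*

*a) Under A1–A3, if $4/c_0\le A\le k_n$, then*
$$E|\log\hat\rho(X)-\log\rho(X)|\le C\big\{A^{-1/\alpha}+(A/k_n)^{1/2}\big\}.$$
*For $A=k_n^{\alpha/(\alpha+2)}$, the bound is of order $\{\delta_n^{1/2}\log(1/\delta_n)\}^{1/(\alpha+2)}$.*

*b) Under A1, A2 and A4,*
$$E(\hat m(X)-m(X))^2\le C\,\delta_n^{1/2}\log(1/\delta_n).$$

The choice $A=k_n^{1/2}$ uses no unknown constant and gives consistency whenever $\delta_n\to0$. In particular, $p$ may be any power of $n$.

The bound also applies to efficiency scores. Let $\hat\rho_{-i}$ be computed without firm $i$, and put $\hat R_i=\min\{1,Y_i/\hat\rho_{-i}(X_i)\}$. Then $|\hat R_i-R_i|\le|\log\hat\rho_{-i}(X_i)-\log\rho(X_i)|$, so part a) applies with sample size $n-1$.

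For the converse, define
$$\mathcal M(n,p)=\inf_{\tilde\rho}\ \sup E|\log\tilde\rho(X)-\log\rho(X)|.$$
The infimum is over all estimators, and the supremum is over all models satisfying A1–A3.

**Theorem 3.4.** *There are $c>0$ and $n_0$, depending only on $\tau,\kappa,\alpha$, such that for $p\ge n\ge n_0$,*
$$\mathcal M(n,p)\ge c\,\min\left\{1,\ \frac{\log(2+\log p/\log n)}{\log n}\right\}^{1/2}.$$

**Corollary 3.5.** *For any sequence $p_n\ge3$, $\mathcal M(n,p_n)\to0$ if and only if $\log\log p_n=o(\log n)$.*

When $\log p\ge(\log n)^2$ and $\delta_n\le1$, the lower bound is of order $\delta_n^{1/2}$. For small $\delta_n$ in this range, the minimax risk therefore lies between two powers of $\delta_n$. We have not determined the exact power.

## 4. Comparison with Other Estimators and Designs

**Proposition 4.1.** *Let $n,p\ge2$.*

*a) Suppose the inputs are independent and uniform on $[1,2]$. With probability at least $1-ne^{-p/40}$, a given firm receives output efficiency score one from both FDH and variable-returns DEA.*

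*b) Suppose the inputs are independent and uniform on $(0,1)$, and $R$ has any known law independent of $X$. For every estimator $\tilde\rho$ there is a Leontief frontier satisfying A2 with $\kappa=1$ such that*
$$E|\log\tilde\rho(X)-\log\rho(X)|\ge\frac{\log2}{4}\,(1-2/p)^n .$$

**Remark 1.** The design in a) satisfies A1 with $\tau=1$. Envelopment scores are thus uninformative once $p$ is a large multiple of $\log n$, although consistent estimation remains possible for $p$ much larger than $n$.

**Remark 2.** In b) the log-inputs are independent and log-concave with unit variances, and the frontier is concave with constant returns. Consistency nevertheless requires $n/p\to\infty$. Strong log-concavity in A1 therefore cannot be replaced by log-concavity and a variance bound.

## 5. Summary and Conclusions

Under A1–A3, a frontier can be estimated to fixed accuracy from a number of firms that is a power of the logarithm of the number of inputs. The threshold $\log\log p=o(\log n)$ for uniform consistency is exact. The reduction in dimension follows from monotonicity and bounded returns to scale, and does not require knowledge of how the inputs depend on one another.

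These results concern what is statistically possible. The rates are necessarily slow when $p\ge n$, the error is averaged over inputs, and the linear program may have about $(np)^{k_n}$ variables. The frontiers used for Theorem 3.4 need not be concave. The exact rate, the effect of imposing concavity, and faster algorithms remain open.

## Appendix: Proofs

We use the following known facts about a random vector $S$ with density $e^{-\Phi}$.

**F1** (Brascamp and Lieb (1976)). If $\Phi(s)-s'Ms/2$ is convex and $M$ is positive definite, then $\operatorname{Var}F(S)\le E(\nabla F'M^{-1}\nabla F)$ for locally Lipschitz $F\in L^2$. Orthogonal projections preserve strong log-concavity.

**F2** (Ledoux (2001)). If $S$ is strongly log-concave and $F$ is 1-Lipschitz, then $Ee^{\lambda(F-EF)}\le e^{\lambda^2/2}$.

**F3** (Bourgain (1991); see Bizeul and Klartag (2025), Proposition 2.3). If $\Phi$ is convex and $P$ has degree at most $m$, then $\|P\|_{L^q}\le(Cq)^m\|P\|$ for $q\ge2$, with $C$ absolute.

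**F4** (see Cordero-Erausquin et al. (2004)). Let $\Phi$ be smooth and convex, and put $L=\Delta-\nabla\Phi\cdot\nabla$. For $u\in C_c^\infty$,
$$E(Lu)^2=E|\nabla^2u|^2+E(\nabla u'\,\nabla^2\Phi\,\nabla u).$$
The functions $Lu$ are dense in the mean-zero subspace of $L^2$.

### Proof of Lemma 3.1

Write $E_y$ for expectation given $S_t=y$, and $e^{-\Phi_t}$ for the density of $S_t$. By F1,

$$\operatorname{Var}_yF(S)\le\frac t{1+t}E_y|\nabla F|^2. \tag{4}$$

Differentiation gives $\nabla^2\Phi_t(y)=t^{-1}I-t^{-2}\operatorname{Cov}_y(S)$, and therefore

$$(1+t)^{-1}I\preceq\nabla^2\Phi_t\preceq t^{-1}I. \tag{5}$$

In particular, $S_t/\sqrt{1+t}$ is strongly log-concave.

a) Put $u_t(y)=E_yr(S)$ and $H(t)=Eu_t(S_t)^2$. We obtain a crude bound for large $t$ and then carry it to every $t$ by convexity.

*Step 1: derivatives of $u_t$.* This step holds for any $r\in L^2$. We have
$$u_t(y+t\theta)=E_y[r(S)e_\theta(S)],\qquad e_\theta(s)=e^{\theta's}/E_ye^{\theta'S}.$$
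For a symmetric tensor $T$ of order $j\ge1$ with $|T|=1$, consider the Appell polynomial $a(s)=\langle T,\nabla_\theta^je_\theta(s)|_{\theta=0}\rangle$.

It satisfies $\nabla^ja=j!\,T$. Since $E_y\nabla_s^ie_\theta(S)=\theta^{\otimes i}$, it also satisfies $E_y\nabla^ia=0$ for $0\le i<j$. Applying (4) coordinatewise $j$ times gives $E_ya^2\le(j!)^2$. By the Cauchy–Schwarz inequality,

$$|\nabla^ju_t(y)|^2\le(j!)^2\,t^{-2j}\,E_yr^2. \tag{6}$$

*Step 2: large $t$.* Let $r$ be as in the statement, with $\|r\|=1$. If $\deg P<k$, then $E(P(S_t)\mid S)$ is a polynomial in $S$ of degree less than $k$. Hence $u_t(S_t)$ is orthogonal to $P(S_t)$.

Choose such a $P$, starting from its highest coefficients, so that $E\nabla^i(u_t-P)(S_t)=0$ for all $i<k$. Apply F1 $k$ times under (5), and then use (6):

$$H(t)\le\|u_t-P\|^2\le(1+t)^kE|\nabla^ku_t|^2\le(k!)^2(1+t)^kt^{-2k}. \tag{7}$$

*Step 3: convexity.* The differential identities in this step are due to Klartag and Putterman (2023), who show that $\log H$ is convex in $t$. We keep a curvature term and obtain convexity in $\log(1+t)$, as in parabolic frequency arguments (Poon (1996)).

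First let $r$ be any bounded function. By (6), $u_t$ and each of its spatial derivatives are bounded. By (5), $\nabla\Phi_t$ grows at most linearly and $e^{-\Phi_t}$ has Gaussian tails. These bounds are locally uniform in $t>0$. They justify the differentiations and integrations by parts below, including the identity in F4 for $u=u_t$.

Both $e^{-\Phi_t}$ and $u_te^{-\Phi_t}$ solve the heat equation $\partial_t=\frac12\Delta$. With $\mathcal D=\partial_t-\frac12\Delta+\nabla\Phi_t\cdot\nabla$, it follows that $\mathcal Du=0$. Thus
$$\mathcal D(u^2)=-|\nabla u|^2,\qquad \mathcal D|\nabla u|^2=-|\nabla^2u|^2-2\nabla u'\,\nabla^2\Phi_t\,\nabla u .$$
For $w=u^2$ and $w=|\nabla u|^2$, integration by parts gives $\frac d{dt}Ew(S_t)=E\,\mathcal Dw(S_t)$.

Put $J=E|\nabla u|^2$ and $L_t=\Delta-\nabla\Phi_t\cdot\nabla$. Then $H'=-J$ and $J=-E(uL_tu)$. For every $\eta>0$, F4, Cauchy–Schwarz and (5) give
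$$J'=-E(L_tu)^2-E(\nabla u'\,\nabla^2\Phi_t\,\nabla u)\le-\frac{J^2}{H+\eta}-\frac J{1+t}.$$
Consequently $(1+t)J/(H+\eta)$ is nonincreasing. Equivalently, $\log(H+\eta)$ is convex in $\sigma=\log(1+t)$.

Write $h(\sigma)=H(e^\sigma-1)$ and let $\eta\downarrow0$. For $0<\sigma_0<\sigma<\sigma_1$,

$$h(\sigma)\le h(\sigma_0)^{1-\lambda}h(\sigma_1)^\lambda,\qquad\lambda=\frac{\sigma-\sigma_0}{\sigma_1-\sigma_0}. \tag{8}$$

Conditional expectation is an $L^2$ contraction, so (8) extends to every $r\in L^2$.

Now return to the $r$ of Step 2. We have $h(\sigma_0)\le1$, and (7) gives $h(\sigma_1)\le C_ke^{-k\sigma_1}$ for $\sigma_1\ge1$. As $\sigma_1\to\infty$ in (8), $C_k^\lambda\to1$ and $\lambda\sigma_1\to\sigma-\sigma_0$. Hence $h(\sigma)\le e^{-k(\sigma-\sigma_0)}$. Letting $\sigma_0\downarrow0$ proves a).

b) Let $c_k$ be the smallest constant such that $\min_{\deg P<k}\|F-P\|\le c_k\|\nabla F\|$ for all dimensions, all strongly log-concave laws and all Lipschitz $F$. By F1, $c_k\le1$.

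Let $r$ be the residual of $F$ after projection on polynomials of degree less than $k$, and put $v(y)=E_yF(S)$. Since $\nabla v=t^{-1}\operatorname{Cov}_y(F,S)$, (4) gives
$$|\nabla v(y)|\le(1+t)^{-1}(E_y|\nabla F|^2)^{1/2}.$$
Thus $v$ is Lipschitz. By (5), $v(S_t)$ lies within $c_k(1+t)^{-1/2}\|\nabla F\|$ of a polynomial in $S_t$ of degree less than $k$. That polynomial is orthogonal to $u_t(S_t)$. Using (4) and a),
$$\|r\|^2=E[r(F-v(S_t))]+E[u_t(S_t)v(S_t)]\le\|r\|\,\|\nabla F\|\big\{\sqrt t+c_k(1+t)^{-(k+1)/2}\big\}.$$
For $t=2/k$, Bernoulli's inequality gives $(1+t)^{(k+1)/2}\ge2$. Therefore $c_k\le\sqrt{2/k}+c_k/2$, that is, $c_k^2\le8/k$. ∎

### Proof of Theorem 3.2

We may assume that $S$ is centered and $\Phi$ is smooth. Indeed, $S_\eta/\sqrt{1+\eta}$ has a smooth potential, is strongly log-concave by (5), and tends to $S$ in every $L^q$, $q<\infty$, as $\eta\downarrow0$. The polynomials allowed by the theorem form a compact set, so the conclusion passes to the limit.

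Put $F(s)=f(v_1's,\dots,v_p's)-Ef(Z)$ and $K=\operatorname{conv}\{\pm v_j\}$. Wherever $F$ is differentiable, $\nabla F'x\le\max_j|v_j'x|$ for all $x$. Hence $\nabla F\in K$ almost everywhere. In particular, $|\nabla F|\le1$, and $\|F\|\le1$ by F1. Set $t=1/k$.

*Step 1: the smoothed gradient is close to a small subspace.* Let $m=\lceil2k\log k\rceil$, so that $(1+t)^{-m}\le t$. Let $W$ be the coordinatewise projection of $\nabla F$ on polynomials of degree less than $m$, and put $G=E(\nabla F(S)\mid S_t)$. Lemma 3.1 a), summed over coordinates, gives

$$\|G-E(W\mid S_t)\|^2\le t. \tag{9}$$

Take a singular value decomposition $W=\sum_i\sigma_iq_ie_i$. Here $\sigma_i>0$, the $q_i$ are orthonormal polynomials of degree less than $m$, and the $e_i$ are orthonormal vectors. Since $E|q_i|\le1$,

$$\sigma_ie_i=E(q_i\nabla F)\in K. \tag{10}$$

Each polynomial $\sum_i(v_j'e_i)q_i$ has $L^2$ norm at most one. By F3 with $q=\ell$,
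$$\sum_i\sigma_i=E\Big\langle\nabla F,\sum_iq_ie_i\Big\rangle\le E\max_{j\le p}\Big|\sum_i(v_j'e_i)q_i\Big|\le p^{1/\ell}(C\ell)^m\le e(C\ell)^m=:B.$$

Put $\Lambda=kB$. Let $\Pi$ be the orthogonal projection on the span of those $e_i$ with $\sigma_i\ge1/\Lambda$, and let $\Pi^\perp=I-\Pi$. The rank $D$ of $\Pi$ is at most $B\Lambda\le\Lambda^2$. Also $\|\Pi^\perp W\|^2\le B/\Lambda=t$. With (9), this yields

$$\|\Pi^\perp G\|\le2\sqrt t. \tag{11}$$

*Step 2: $F$ is nearly determined by $N=\Pi S_t$.* We use the duality method for variance bounds; compare Barthe and Klartag (2020). In the rest of this proof, the subscript $y$ means conditioning on $N=y$.

The conditional potential of $S$ has Hessian at least $I+t^{-1}\Pi$. Let $L_y$ be its operator from F4. For $u\in C_c^\infty$,

$$\|L_yu\|_y^2\ge\|\nabla^2u\|_y^2+\|\nabla u\|_y^2+t^{-1}\|\Pi\nabla u\|_y^2. \tag{12}$$

Put $w=E(\nabla u(S)\mid S_t)$. Because $N$ is a function of $S_t$, we have $\|w\|_y\le\|\nabla u\|_y$. For the same reason, (4) gives $\|\nabla u-w\|_y^2\le t\|\nabla^2u\|_y^2$. Integrating by parts,
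$$-E_y(FL_yu)=E_y\langle\nabla F,\Pi\nabla u\rangle+E_y\langle\Pi^\perp\nabla F,\nabla u-w\rangle+E_y\langle\Pi^\perp G,w\rangle .$$
By (12), the right side is at most $(2\sqrt t+\|\Pi^\perp G\|_y)\|L_yu\|_y$ in absolute value. The density statement in F4 then gives
$$(\operatorname{Var}_yF)^{1/2}\le2\sqrt t+\|\Pi^\perp G\|_y .$$
Take $L^2$ norms in $y$ and use (11). With $g(y)=E_yF$,

$$\|F-g(N)\|\le4\sqrt t. \tag{13}$$

If $D=0$, then $g=0$ and we may take $P=0$. Assume from now on that $D\ge1$.

*Step 3: a polynomial.* Identify the range of $\Pi$ with $\mathbb R^D$ through the retained $e_i$. Then $N=U+\sqrt t\,\zeta$, where $U=(e_i'S)_i$ and $\zeta$ is standard normal and independent of $S$. By F1 and (5), $N/\sqrt{1+t}$ is strongly log-concave.

We have $\nabla g=t^{-1}\operatorname{Cov}_y(F,U)$, and F1 gives $\operatorname{Cov}_y(U)\preceq tI$. Hence
$$|\nabla g(y)|^2\le t^{-1}\operatorname{Var}_yF\le t^{-1}.$$
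So $g$ is Lipschitz, and $\|\nabla g\|^2\le16$ by (13).

Let $Q$ be the projection of $g$ on polynomials in $N$ of degree less than $k$. Then $\|Q\|\le1$, and Lemma 3.1 b) gives
$$\|g-Q\|^2\le8t(1+t)\cdot16\le192\,t.$$
Put $\bar Q(x)=EQ(x+\sqrt t\,\zeta)$. Conditioning on $S$,
$$\|F-\bar Q(U)\|\le\|F-Q(N)\|\le18\sqrt t .$$

*Step 4: its coefficients.* We have $E|U|^2\le D$ and $EQ(N)^2\le1$. So there is a point $x_0$ with $|x_0|^2\le2D$ and $EQ(x_0+\sqrt t\,\zeta)^2\le2$.

Let $\mathrm{He}_\beta$ be the Hermite polynomials, for which $E\,\mathrm{He}_\beta(\zeta)^2=\beta!$. Gaussian integration by parts gives
$$\frac{|\partial^\beta\bar Q(x_0)|}{\beta!}=\frac{t^{-|\beta|/2}}{\beta!}\big|E[Q(x_0+\sqrt t\,\zeta)\,\mathrm{He}_\beta(\zeta)]\big|\le\sqrt2\,k^{|\beta|/2}.$$

By (10), each coordinate of $U-x_0$ is an affine function of $Z$ with coefficient sum at most $\Lambda+\sqrt{2D}\le3\Lambda$. The norm $|\cdot|_1$ is submultiplicative. Taylor expansion at $x_0$ therefore writes $\bar Q(U)=P(Z)$ with
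$$|P|_1\le\sqrt2\sum_{j<k}\big(3D\Lambda\sqrt k\big)^j\le\ell^{\,Ck^2\log k}.\qquad∎$$

### Proof of Theorem 3.3

Write $k=k_n$. Since $\delta_n\ge1/\log n$, we have $k\le\sqrt{\log n}$. Taking $\delta_0$ small makes both $n$ and $k$ as large as needed.

*Step 1: approximation.* Let $f$ be $L$-Lipschitz in the maximum norm with $|Ef(Z)|\le L$, where $L$ is a fixed constant. We claim that some $g_0\in\frac12\mathcal G_n$ satisfies

$$\|f(Z)-g_0(X)\|\le\varepsilon:=Ck^{-1/2}. \tag{14}$$

Theorem 3.2 gives a polynomial $P$ of degree less than $k$ with $\|f-P\|\le18Lk^{-1/2}$ and $|P|_1\le2L\ell^{Ck^2\log k}$.

Let $\bar Z_j$ be $Z_j$ clipped to $[-\ell,\ell]$. It is a uniform limit of combinations of $1$ and indicators $1\{Z_j>z\}$ with coefficient sum at most $3\ell$. By A1.2, the event $Z_j>z$ says that the $j$th input exceeds $e^{\psi_j(z)}$. Hence $P(\bar Z)$ is a uniform limit of combinations of cells with coefficient sum at most
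$$(3\ell)^k|P|_1\le2L\,n^{C'\delta_nk^2\log k}\le2L\,n^{C'/\log(1/\delta_n)}\le\tfrac12n^{1/8}.$$

By F2, the event $\bar Z\ne Z$ has probability at most $2pe^{-\ell^2/2}\le2n^{-2}$, and $\|f(Z)\|_{L^4}\le C$. By Hölder's inequality, this event contributes at most $Cn^{1/8}n^{-1/2}$ to $\|f(Z)-P(\bar Z)\|$. This proves (14).

*Step 2: sampling error.* Cells have at most $\{p(n+1)\}^k$ traces on the sample. Suppose $\varphi(y,z)$ is $M$-Lipschitz in $z$ for $|z|\le n^{1/8}$. Write $E_n$ for the sample mean. Symmetrization, contraction and the maximal inequality for finitely many Rademacher sums (Ledoux and Talagrand (1991)) give

$$E\sup_{g\in\mathcal G_n}\big|(E_n-E)\{\varphi(Y,g(X))-\varphi(Y,0)\}\big|\le CMn^{1/8}\sqrt{k\ell/n}. \tag{15}$$

If $M\le Cn^{1/8}$ and $\delta_0\le1/8$, then $k\le\ell\le n^{1/8}$, and the right side is at most $Cn^{-1/8}\le C/k$.

*Step 3: part a).* By (2) and A2.3, Step 1 applies to $\log\rho(X)$ viewed as a function of $Z$. Define
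$$\mathcal R(g)=E\big[g(X)-\log\rho(X)+A(\log Y-g(X))_+\big].$$
Put $s=\varepsilon\sqrt A\le C$, so that $g_0+s\in\mathcal G_n$. Since $Y\le\rho(X)$ and $(z-s)_+\le z^2/(4s)$,
$$\mathcal R(g_0+s)\le\varepsilon+s+\frac{A\varepsilon^2}{4s}\le3\varepsilon\sqrt A .$$
The loss in (3) is $A$-Lipschitz. By (15), $E\mathcal R(\hat g)\le C(A/k)^{1/2}$.

Next put $u=\{4/(c_0A)\}^{1/\alpha}\le1$. For fixed $g$, let $\Delta=g(X)-\log\rho(X)$.

- If $\Delta\ge-2u$, the integrand of $\mathcal R(g)$ is at least $\Delta\ge|\Delta|-4u$.
- If $\Delta<-2u$, then $(\log Y-g(X))_+\ge|\Delta|/2$ whenever $R\ge e^{-u}$. By A3, the conditional mean of the integrand given $X$ is at least $-|\Delta|+Ac_0u^\alpha|\Delta|/2=|\Delta|$.

Thus $E|\Delta|\le\mathcal R(g)+4u$ for every $g$. Taking $g=\hat g$ and averaging over the sample proves a).

*Step 4: part b).* By (2) and A4, $m(X)$ is a bounded, $\kappa\tau\bar\rho$-Lipschitz function of $Z$, so (14) applies to it. The excess squared loss of $g$ equals $\|g-m\|^2$. Using (15) with $M=2(\bar\rho+n^{1/8})$,
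$$E(\hat m(X)-m(X))^2\le\varepsilon^2+C/k\le C'/k.\qquad∎$$

### Proof of Theorem 3.4

We embed Euclidean Lipschitz functions of about $\log p$ Gaussian variables in the model. The entropy bounds of Bizeul and Klartag (2025) express the richness of that class. We give a direct argument suited to (1).

*Step 1: the inputs.* Put
$$b=\lceil2+\log p/\log n\rceil,\qquad r=\lceil2\log n/\log b\rceil,\qquad d=br.$$
Then $b\ge3$, $b^r\ge n^2$ and $d\le12\log p$.

Split the $d$ coordinates into at most 48 groups, each of size at most $1+\frac14\log p$. Take a $\frac12$-net of the unit sphere of each group. Together the nets need at most $240\,p^{(\log5)/4}\le p$ points when $n_0$ is large. List them, with repetition, as $v_1,\dots,v_p$. Then

$$\max_jv_j's\ge|s|/14\qquad\text{for all }s\in\mathbb R^d. \tag{16}$$

Let $S$ be standard normal, and let the $j$th log-input be $\tau v_j'S$. Let $-\log R$ be independent of $S$ with density $\alpha u^{\alpha-1}$ on $(0,1)$. Then A1 and A3 hold.

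*Step 2: the frontiers.* Write $s=(s_1,\dots,s_r)$ with $s_l\in\mathbb R^b$. For a standard normal tensor $\omega\in(\mathbb R^b)^{\otimes r}$, define
$$W_\omega(s)=\Big\langle\omega,\bigotimes_{l=1}^r\frac{s_l}{|s_l|}\Big\rangle,\qquad h_\omega(s)=E_\xi\sin W_\omega(s+\gamma\xi),\qquad\gamma=(60r)^{-1/2}.$$
Then $|h_\omega|\le1$, and Gaussian integration by parts shows that $h_\omega$ is $\gamma^{-1}$-Lipschitz. With $\eta=\gamma\min(1,\kappa\tau/14)$, set
$$\log\rho_\omega(x)=\inf_{s\in\mathbb R^d}\Big\{\eta h_\omega(s)+\kappa\max_j(\log x_j-\tau v_j's)\Big\}.$$
By (16), the infimum is finite and $\log\rho_\omega(X)=\eta h_\omega(S)$. The function $\rho_\omega$ is nondecreasing and homogeneous of degree $\kappa$, so A2 holds.

*Step 3: $h_\omega$ is correlated with $\sin W_\omega$.* Given $S$ and $\xi$, the variables $W_\omega(S)$ and $W_\omega(S+\gamma\xi)$ are jointly normal with unit variances. Their correlation is $\chi=\prod_l\cos\vartheta_l$, where $\vartheta_l$ is the angle between the $l$th blocks of $S$ and $S+\gamma\xi$.

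Since $1-\cos\vartheta_l\le2\gamma^2|\xi_l|^2/|S_l|^2$,
$$E(1-\chi)\le2r\gamma^2\,b/(b-2)\le0.1.$$
The conditional mean of the product of the two sines is $e^{-1}\sinh\chi$. This is 1-Lipschitz on $[-1,1]$ and exceeds $0.43$ at $\chi=1$. Hence

$$E[h_\omega(S)\sin W_\omega(S)]\ge0.3. \tag{17}$$

*Step 4: no estimator is.* For fixed $\phi$ with $|\phi|\le1$, put $T_\phi(\omega)=E_S[\phi(S)\sin W_\omega(S)]$. This function is odd. It is also $b^{-r/2}$-Lipschitz, because $E_SW_\omega(S)^2=b^{-r}|\omega|^2$. By F2,
$$Ee^{\lambda T_\phi(\omega)}\le e^{\lambda^2/(2n^2)}.$$

Given $X$ and $\omega$, the Kullback–Leibler divergence of the law of $\log Y$ from the uniform law on $[-2,1]$ is a finite constant $C_\alpha$. The mutual information between $\omega$ and the sample is therefore at most $C_\alpha n$.

For any estimator $\tilde\rho$, let $\tilde h(S)$ be $\eta^{-1}\log\tilde\rho(X)$ clipped to $[-1,1]$. The Donsker–Varadhan inequality gives
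$$\lambda\,ET_{\tilde h}(\omega)\le C_\alpha n+\lambda^2/(2n^2)\qquad\text{for all }\lambda>0.$$
So $ET_{\tilde h}(\omega)\le\sqrt{2C_\alpha/n}$. Together with (17),
$$E|\log\tilde\rho(X)-\log\rho_\omega(X)|\ge\eta\,E[(h_\omega-\tilde h)\sin W_\omega]\ge\eta\big(0.3-\sqrt{2C_\alpha/n}\big).$$
For large $n$ this is at least $cr^{-1/2}$, which is the stated bound. ∎

### Proof of Corollary 3.5

If $\log\log p_n=o(\log n)$, then $\delta_n\to0$ and Theorem 3.3 a) applies.

Otherwise, $\log p_n\ge n^a$ along a subsequence for some $a>0$. Along it, eventually $p_n\ge n$ and $\log(2+\log p_n/\log n)\ge\frac a2\log n$. Theorem 3.4 then bounds the risk away from zero. ∎

### Proof of Proposition 4.1

a) Fix firm $i$ and let $J=\{j:X_{ij}\le5/4\}$. Suppose $J$ is nonempty and every other firm's average input over $J$ exceeds $5/4$. Then the only convex combination of firms that uses no more than $X_i$ is firm $i$ itself, and both scores equal one.

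By Hoeffding's inequality, this fails with probability at most
$$nEe^{-|J|/8}=n\big\{1-\tfrac14(1-e^{-1/8})\big\}^p\le ne^{-p/40}.$$

b) Let $\rho_a(x)=c\min_ja_jx_j$, with the $a_j$ independent and uniform on $\{1,2\}$. Choose $c$ so that $E\log\rho_a(X)=0$ when all $a_j=1$. Every $\rho_a$ then satisfies A2.

The sets $B_j=\{x:2x_j<x_l\text{ for all }l\ne j\}$ are disjoint, and each has probability $1/(2p)$. On $B_j$, $\rho_a(x)=ca_jx_j$.

Observation $i$ can depend on $a_j$ only if $X_{ij}<2X_{il}$ for all $l\ne j$. This event has probability $\int_0^1(1-x/2)^{p-1}dx\le2/p$. With probability at least $(1-2/p)^n$ it occurs for no observation, and $a_j$ is then still uniform given the sample. In that case the posterior mean absolute log error is at least $\frac12\log2$ throughout $B_j$. Summing over $j$ completes the proof. ∎
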